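# Limits of Pairwise Merging for Union Cardinality Estimation with Bounded Overlaps

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When many sketches cannot be combined at once, they are merged two at a time and each result is cut back to a fixed size. Ting (KDD 2016) asked in which order this should be done. We determine the minimax squared error of every order when the pairwise overlaps have known bounds that total at most half of each set. The sketches must be large enough to sample every overlap and small compared with every set.

For truncated MinCount sketches with a short auxiliary state, the error of the best estimator is given, up to absolute constants, by Dasgupta's hierarchical clustering cost of the merge tree. For arbitrary summaries it is given by an explicit convex program, up to the word size in general and up to constants for equal sets overlapping along a triangle-free graph of bounded degree. For $m$ sets on a square grid, the best summary loses a factor $\Theta(\log m)$ against simultaneous merging in the best tree, and $\Theta(\log^2 m)$ in the best sequential order. On an expander, every summary and every order lose $\Omega(m)$.

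**Keywords:** cardinality estimation; merge order; minimax lower bounds

## 1. INTRODUCTION

Consider sets $A_1,\dots,A_m$ that have been sketched separately, and a query for $N=|A_1\cup\dots\cup A_m|$. Ting [17] showed that an estimator with access to all $m$ sketches can be far more accurate than one sketch of the union. For equal sets with moderate overlap and $k$ hash values per set, the variance falls from order $N^2/k$ to order $N^2/(mk)$.

That estimator reads $mk$ hash values. For systems that cannot do so, [17] proposes pairwise merges that update a cardinality estimate and may truncate the merged sketch to $k$ values. It leaves the best order of these merges open. Three choices could affect how much of the gain survives: the order, the estimator, and the information kept after each merge. We bound what all three can achieve together.

Suppose $|A_i|\le n_i$ and $|A_i\cap A_j|\le w_{ij}$, with $\sum_j w_{ij}\le n_i/2$. Our results concern sketch sizes between roughly $\sum_i n_i$ divided by the smallest positive $w_{ij}$ and a small fraction of $\min_i n_i$. The theorems give the exact ranges.

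The main result is a lower bound for arbitrary $b$-bit summaries merged along any tree $T$. Their mean squared error is $\Omega(V(T)/b)$, where $V(T)$ is the value of a sampling rate allocation problem. A sketch that samples each source at its own rate attains this up to the word size, and up to a constant in all of our examples.

For truncated MinCount sketches with a short auxiliary state, the best error is $\Theta(D(T)/k)$, where $D(T)$ is a weighted Dasgupta cost [9]. Up to constants, Ting's ordering problem is therefore hierarchical clustering of the overlap graph.

We optimize both quantities over all orders for paths, grids and expanders. On a square grid, $\min_T D(T)$ exceeds $\min_T V(T)$ by a factor $\Theta(\sqrt m/\log m)$, so truncation can be improved substantially. On an expander, nothing preserves more than a constant factor of the gain from simultaneous merging.

## 2. EXISTING METHODS AND BOUNDS

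Mergeable summaries [1] offer a guarantee that holds for every merge tree. The streaming estimators of Cohen [7] and Ting [16] add a running count to a sketch, and [17] combines such counts across sketches.

For two sets, Pagh, Stöckel and Woodruff [15] prove lower bounds for estimating an intersection from a short summary. Hadar, Liu, Polyanskiy and Shayevitz [12] treat the related problem of estimating a correlation by strong data processing. Our analysis of a single merge uses their approach.

For many sets, Woodruff and Zhang [18] determine the total communication needed for distinct counting. Diakonikolas et al. [10] refine this in terms of the total number of pairwise collisions. Chattopadhyay, Radhakrishnan and Rudra [6] study how total communication depends on the network. These results do not give the error under a size limit on each intermediate summary. In particular, a path and an expander can have the same number of collisions, while their errors here differ by a factor of order $m$.

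Applying a two-party bound across one cut is also insufficient. A square grid has a merge tree in which no single cut forces a loss, so errors from different merges must be added. Yang, Grover and Kar [19] prove such an accumulation for sums of independent Gaussian sources. Our inputs are dependent, and we obtain additivity from a symmetry instead.

Our estimators use known ingredients. Subtracting a sampled count of duplicates appears in [10]. Thresholds that depend on the sets containing an element appear in Cohen and Kaplan [8]. Conditioning on the other hash values is standard [8, 11].

## 3. NOTATION AND ASSUMPTIONS

A *profile* consists of integers $n_i$ and $w_{ij}=w_{ji}\ge0$, for $i\ne j$, such that
$$0<\sum_{j\ne i}w_{ij}\le n_i/2\quad\text{for all } i. \tag{1}$$
The *overlap graph* has an edge $e=ij$ whenever $w_e=w_{ij}>0$. Write $n=\sum_i n_i$, and let $w_{\min}$ be the smallest edge weight. The universe has size $U\ge 2n$. An input is *admissible* if $|A_i|\le n_i$ and $|A_i\cap A_j|\le w_{ij}$. An element may belong to any number of sets.

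A *merge tree* $T$ is a rooted binary tree with leaves $1,\dots,m$. We identify a node $v$ with its set of leaves and put $A_v=\bigcup_{i\in v}A_i$ and $n_v=\sum_{i\in v}n_i$. Internal nodes are called merges. The lowest node containing $i$ and $j$ is $v(ij)$. A *chain* is a tree that adds one set at a time.

A *scheme* has shared randomness $\omega$, which may include fully random hash functions. Leaf $i$ computes a discrete summary $M_i$ from $(A_i,\omega)$. Each merge computes $M_v$ from $\omega$ and the summaries of its children. The estimate $\hat N$ is computed from $\omega$ and the root's summary. All these maps may depend on the node, the tree and the profile.

A summary *has $b$ bits* if it is a word of a prefix-free code with expected length at most $b$ on every admissible input. The *risk* of a scheme is the maximum of $\mathbb E(\hat N-N)^2$ over admissible inputs. Let $R(T,b)$ be the least risk when all summaries have $b$ bits. Let $R_0(b)$ be the least risk when only the leaves are restricted, which is simultaneous merging.

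A *rate table* assigns a number $p_{v,i}\ge0$ to each node $v$ and leaf $i\in v$, nonincreasing as $v$ moves toward the root. If $l\ni i$ and $r\ni j$ are the children of $v(ij)$, put
$$p_{ij}=\min\{p_{l,i},p_{r,j}\}.$$
Define
$$V(T)=\min\Big\{\sum_e \frac{w_e}{p_e}\ :\ p\text{ is a rate table and }\sum_{i\in v}n_ip_{v,i}\le1\text{ for all }v\Big\}, \tag{2}$$
$$D(T)=\sum_e w_e\,n_{v(e)},\qquad V_0=\sum_{i<j}w_{ij}\max\{n_i,n_j\}.$$
Program (2) is convex. Every feasible table has $p_{v,i}\le1/n_i$, and $p_{v,i}=1/n_v$ is feasible. Hence $V_0\le V(T)\le D(T)$.

Information is measured in nats, and $C$ denotes a sufficiently large absolute constant.

## 4. ESTIMATORS

### 4.1 Thresholds for each source

Let $h$ be a uniform hash into $(0,1)$ and let $\theta$ be a rate table with entries in $(0,1]$. Node $v$ stores the pairs $(x,i)$ with $i\in v$, $x\in A_i$ and $h(x)<\theta_{v,i}$. An element $x\in A_v$ is thus represented exactly when $h(x)$ is below
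$$\theta_v(x)=\max\{\theta_{v,i}: i\in v,\ x\in A_i\}.$$
In that case the maximizing pair is stored, so $\theta_v(x)$ is known.

Each node also keeps a counter. It equals $|A_i|$ at leaf $i$. At a merge with children $l,r$ it is
$$\hat N_v=\hat N_l+\hat N_r-\sum_{x\in A_l\cap A_r}\frac{1\{h(x)<t_v(x)\}}{t_v(x)},\qquad t_v(x)=\min\{\theta_l(x),\theta_r(x)\}. \tag{3}$$

**LEMMA 1.** *For any input, let $F_x$ be the total amount subtracted for $x$ in (3), and let $J=\{i:x\in A_i\}$ be nonempty. Then*
$$\mathbb EF_x=|J|-1,\qquad \mathbb EF_x^2\le2\sum_{\{i,j\}\subseteq J}\frac1{\theta_{ij}}.$$
*Consequently the root counter is unbiased, with variance at most $2\sum_{i<j}|A_i\cap A_j|/\theta_{ij}$.*

PROOF. Call a merge active if both children meet $J$. There are $|J|-1$ active merges, which gives the mean. Writing $t_v=t_v(x)$, we have
$$\mathbb EF_x^2=\sum_{u,v\text{ active}}\frac1{\max\{t_u,t_v\}}.$$

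Run a knockout tournament on $J$ along the tree. At an active merge $u$, the player arriving from the child with the smaller value of $\theta_\cdot(x)$ is eliminated, with ties broken arbitrarily. Call this player $o(u)$.

Of any two players $i,j$, one is eliminated at or below $v(ij)$. If that player is $o(u)$, monotonicity of the table gives $\theta_{ij}\le t_u$. So the pair formed by $o(u)$ and the champion has rate at most $t_u$. For $u\ne v$, the pair $\{o(u),o(v)\}$ has rate at most $\max\{t_u,t_v\}$. These pairs are all distinct, which proves the second moment bound.

Finally, the $F_x$ are independent. □

### 4.2 Size in bits

**THEOREM 2.** *Fix a profile and a tree, and let $\lambda=\log_2(n_{\max}/w_{\min})$.*

*(a) If $C\log U\le b\le n_{\min}$, then $R(T,b)\le C\log U\cdot V(T)/b$.*

*(b) If the overlap graph is triangle-free and $C\lambda(m+\log n)\le b\le n_{\min}$, then $R(T,b)\le C\lambda V(T)/b$.*

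*Both statements also hold with $R_0(b)$ and $V_0$ in place of $R(T,b)$ and $V(T)$.*

PROOF. Let $p$ solve (2) and let $1\le k\le n_{\min}$. Obtain $\theta_{v,i}$ by rounding $k(p_{v,i}+1/n_v)/2$ down to a power of two. This is a rate table, and
$$\frac k{4n}\le\theta_{v,i}\le1,\qquad \sum_{i\in v}n_i\theta_{v,i}\le k,\qquad \sum_e\frac{w_e}{\theta_e}\le\frac{4V(T)}k. \tag{4}$$

(a) Each node stores at most $k$ pairs in expectation and an integer counter of magnitude $O(n^2)$. This takes $O(k\log U)$ bits. Apply Lemma 1 with $k$ of order $b/\log U$.

(b) Take $k\ge2m$ of order $b/\lambda$. Let $B$ be the least power of two that is at least $n_{\max}^2/w_{\min}$. By (4), each $\theta_{v,i}B$ is a positive integer. Give each element an independent uniform cell $c(x)\in\{1,\dots,B\}$ and sign $\epsilon_x$. For each $i\in v$, node $v$ stores the multiset of pairs $(c(x),\epsilon_x)$ with $x\in A_i$ and $c(x)\le\theta_{v,i}B$.

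To encode this multiset, divide the cells into blocks of length $\lceil B/n_i\rceil$. Write the number of entries in each block in unary, then each entry's offset and sign. There are at most $n_i\theta_{v,i}+1$ blocks, and an entry costs $O(\lambda)$ bits. With an integer counter, the expected total is $O(k\lambda+m+\log n)$ bits.

A merge $v$ adds its children's counters. For each edge $e=ij$ with $v(e)=v$, it then subtracts
$$\frac1{\theta_e}\sum_{x\in A_i,\,y\in A_j}\epsilon_x\epsilon_y\,1\{c(x)=c(y)\le\theta_eB\}.$$
Since there are no triangles, no element lies in three sets. The terms with $x=y$ therefore have total mean $\sum_i|A_i|-N$ and variance at most $\sum_ew_e/\theta_e$.

Group the other terms by the unordered pair $\{x,y\}$. The groups have mean zero and are uncorrelated with each other and with the diagonal terms. Each group has at most four terms, and a term for edge $e$ has second moment $1/(B\theta_e)$. Their total variance is at most
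$$4\sum_{e=ij}\frac{n_in_j}{B\theta_e}\le4\sum_e\frac{w_e}{\theta_e}.$$
Now apply (4).

For $R_0$, use $p_{v,i}=1/n_i$, which meets the size constraint at the leaves. □

### 4.3 Truncated MinCount

A *truncated MinCount scheme* has summaries $M_v=(L_v,K_v)$. The list $L_v$ holds the $k$ elements of $A_v$ with the smallest hash values, or all of $A_v$ if it has fewer. The auxiliary state $K_v$ has $\beta$ bits and may be computed in any way from the children's full summaries, or from $A_i$ at a leaf.

This class contains the pairwise likelihood and re-weighted estimators of [17] with truncation, when their counts and variance estimates are stored in $\beta$ bits. A leaf can run a streaming estimator on its set in any fixed order.

**THEOREM 3.** *If $4\le k\le n_{\min}$ and $\beta\ge C\log n$, there is an unbiased truncated MinCount scheme with risk at most $5D(T)/k$. Its merge rule does not use the profile.*

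PROOF. Let $\tau_v$ be the $k$th smallest hash value in $A_v$, or 1 if there is none. Use (3) with $t_v(x)=\min\{\tau_l,\tau_r\}$. The subtracted term is the improved intersection estimator of [17].

For $x\in A_v$, let $\tau_v^x$ be the $(k-1)$th smallest hash value in $A_v\setminus\{x\}$, again with default 1. The events $h(x)<\tau_v$ and $h(x)<\tau_v^x$ coincide, and the two thresholds agree on them. Conditional on the other hash values, Lemma 1 therefore applies to $F_x$ with $\theta_{v,i}=\tau_v^x$. The beta distribution of an order statistic gives $\mathbb E(1/\tau_v^x)\le n_v/(k-2)$. Hence the estimator is unbiased and
$$\sum_x\operatorname{Var}F_x\le\frac{2D(T)}{k-2}\le\frac{4D(T)}k.$$

We next show that a term for $x$ and a term for $y\ne x$ are uncorrelated, even at different merges. Fix all hash values except $s=h(x)$ and $s'=h(y)$. The product of the two terms is
$$\frac{1\{s<f(s'),\ s'<g(s)\}}{f(s')g(s)},$$
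where $f$ and $g$ are minima of order statistics. They are nondecreasing and satisfy $f(z)\le\max\{f(0),z\}$ and $g(z)\le\max\{g(0),z\}$.

By symmetry assume $f(0)\le g(0)$. If the indicator is 1 and $g(s)>g(0)$, then
$$s\ge g(s)>\max\{f(0),s'\}\ge f(s'),$$
a contradiction. So the indicator describes exactly the region $s'<g(0)$, $s<f(s')$, on which $g(s)=g(0)$. The product integrates to 1, as required.

Finally, round each subtracted sum to an adjacent integer, independently and without bias. The added variance is at most the expected total subtracted, which is at most $\sum_ew_e\le D(T)/k$. Each counter has expected magnitude at most $2n$, so it needs $O(\log n)$ bits in expectation. □

## 5. AN INFORMATION INEQUALITY

We now associate a rate table with any scheme, whether or not it stores samples. We then show that the scheme cannot do much better than sampling at those rates.

### 5.1 Generative process

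Give leaf $i$ a collection of $n_i$ *slots*. For every edge $ij$, match $w_{ij}$ slots of $i$ with $w_{ij}$ slots of $j$, using no slot twice. The unmatched slots are *private*. By (1), leaf $i$ has at least $n_i/2$ of them.

Given parameters $\rho_e\in[0,1]$, generate an input as follows.

1. Assign distinct labels from $\{1,\dots,n\}$ uniformly at random to the matched pairs and the private slots. Both slots of a pair receive the pair's label.
2. Draw an independent uniform sign $\sigma_v\in\{\pm1\}$ for each merge $v$.
3. Give each slot $s$ a uniform sign $X_s$. Conditional on $\sigma$, the two signs of a pair on edge $e$ have correlation $\sigma_{v(e)}\rho_e$. Different pairs and private slots are conditionally independent.

The signs are independent of the labels, and both are independent of $\omega$. Each slot contributes the element (label, sign) to its leaf's set. Every such input is admissible.

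Let $Z_v$ be the sum of the products of the two signs, over all pairs on edges with $v(e)=v$. A pair gives a duplicate exactly when its signs agree, so
$$N=n-\tfrac12\sum_ew_e-\tfrac12\sum_vZ_v. \tag{5}$$

### 5.2 Information rates

Let $Q$ consist of $\omega$, all labels, and the signs of all matched slots. For a private slot $s$ of leaf $i\in v$, define
$$\pi_{v,i}=I(M_v;X_s\mid Q).$$
By symmetry, this does not depend on which private slot of $i$ is used.

Let $Q_v$ consist of $\omega$, the labels in $v$, and the signs of matched slots in $v$. The summary $M_v$ is a function of $Q_v$ and the private signs in $v$, and those signs are independent of $Q$. We may therefore replace $Q$ by $Q_v$ in the definition.

**LEMMA 4.**

*(a) $\pi$ is a rate table.*

*(b) If $M_v$ has $b$ bits, then $\sum_{i\in v}n_i\pi_{v,i}\le2b$.*

*(c) $\pi_{v,i}$ depends on $\rho$ only through edges with both ends in $v$.*

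*(d) Let $s$ be a slot of leaf $i\in v$ whose partner is outside $v$, and let $Q_v^s$ be $Q_v$ with $X_s$ omitted. Then $I(M_v;X_s\mid Q_v^s)\le\pi_{v,i}$.*

PROOF. (a) Let $v$ have children $l,r$, and let $s$ be a private slot in $l$. Given $Q$, the summary $M_r$ is independent of $(M_l,X_s)$. By data processing,
$$I(M_v;X_s\mid Q)\le I(M_l,M_r;X_s\mid Q)=I(M_l;X_s\mid Q).$$

(b) The private signs are independent given $Q$. The sum of $I(M_v;X_s\mid Q)$ over them is therefore at most $H(M_v\mid Q)\le b$. Leaf $i$ contributes at least $n_i/2$ terms.

(c) Among the data in $v$, the signs of slots without a partner in $v$ are uniform, independent, and independent of everything else. So the law of these data involves only edges inside $v$.

(d) Let $s'$ be a private slot of the same leaf. Exchanging the labels and signs of $s$ and $s'$ preserves the law of the data in $v$ and leaves $M_v$ unchanged. Thus
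$$I(M_v;X_s\mid Q_v^s)=I(M_v;X_{s'}\mid Q_v^s)\le I(M_v;X_{s'}\mid Q_v).$$
The inequality holds because $X_{s'}$ is independent of $Q_v$. □

Part (d) says that a node cannot recognize which elements of a source will be needed later. To retain information about those, it must retain as much about the private elements.

### 5.3 Errors of different merges

For each merge $v$, select one child $u=u(v)$. Consider the pairs on edges with $v(e)=v$. Let $X$ be the vector of their signs in $u$, and $Y$ the vector of their signs in the other child. Then $Z_v=\sum_tX_tY_t$.

Let $W$ consist of $\omega$, all labels, and all slot signs other than $X$, $Y$ and the private signs in $u$. Note that $W$ is independent of the tuple formed by $\sigma_v$, $X$, $Y$ and those private signs. Define
$$O_v=(W,M_u,Y),\qquad \xi_v=Z_v-\mathbb E(Z_v\mid O_v).$$

**LEMMA 5.** *For any selection of children, $\mathbb E(\hat N-N)^2\ge\frac14\sum_v\mathbb E\xi_v^2$.*

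PROOF. Assume the left side is finite. The observation $O_v$ determines $\omega$, $M_u$ and all sets outside $u$, and hence determines $\hat N$. By (5) it also determines $N+Z_v/2$. Therefore
$$\mathbb E[(\hat N-N)\xi_v]=\tfrac12\mathbb E\xi_v^2.$$
By Bessel's inequality, it suffices to prove that the $\xi_v$ are orthogonal.

The summary $M_u$ involves $W$ only through $\omega$ and the data in $u$. By the independence noted above, the same is true of $\mathbb E(Z_v\mid O_v)$. So the only slot signs on which $\xi_v$ depends are $Y$ and those in $u$.

Let $\phi_v$ negate $Y$ and $\sigma_v$. This map preserves the joint law, fixes $(W,M_u)$, and negates $Z_v$. It maps the $\sigma$-field generated by $O_v$ to itself, so it negates $\xi_v$ almost surely.

Take distinct merges $z,v$. If they are disjoint, $\phi_v$ fixes $\xi_z$. Otherwise we may assume that $z$ lies below $v$.

- If $z\subseteq u(v)$, then $\phi_v$ changes no sign in $z$, so it fixes $\xi_z$.
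- If $z$ lies in the other child, then $\phi_z$ changes no sign in $u(v)$ and no sign of a pair that meets at $v$. So it fixes $\xi_v$.

In each case a measure-preserving map negates $\xi_z\xi_v$. Its expectation is zero. □

### 5.4 Error of one merge

For an edge $e$ with $v(e)=v$, let $i(e)$ denote its end in $u=u(v)$.

**LEMMA 6.** *Let $P_\pm$ be the law of $O_v$ given $\sigma_v=\pm1$. Let $P_0$ be the product of the law of $(W,M_u)$ and the uniform law on $Y$. Then*
$$\mathrm{KL}(P_\pm\|P_0)\le\sum_{e:\,v(e)=v}w_e\rho_e^2\,\pi_{u,i(e)}.$$

PROOF. We use strong data processing for binary symmetric channels ([2]; see also [12, Lemma 1]). If $X_t,Y_t$ are uniform signs with correlation $\pm\rho$ and $G-X_t-Y_t$ is a Markov chain, then $I(G;Y_t)\le\rho^2I(G;X_t)$.

Condition on either value of $\sigma_v$. The law of $(W,M_u)$ is unchanged and $Y$ is uniform, so the divergence equals $I(W,M_u;Y)$. Write $\rho_t$ for the parameter of the edge carrying pair $t$, and $X_{-t}$ for $X$ without coordinate $t$. The vector $Y$ is obtained from $X$ by independent noise. Hence
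$$\begin{aligned}
I(W,M_u;Y)&=\sum_tI(W,M_u,Y_{<t};Y_t)\\
&\le\sum_tI(W,M_u,X_{-t};Y_t)\\
&\le\sum_t\rho_t^2\,I(W,M_u,X_{-t};X_t).
\end{aligned}$$
The sign $X_t$ and the private signs in $u$ are jointly independent of $(W,X_{-t})$. Also, $M_u$ involves $(W,X_{-t})$ only through $Q_u^t$. The last mutual information therefore equals $I(M_u;X_t\mid Q_u^t)$. Apply Lemma 4(d). □

**THEOREM 7.** *Let $1/w_{\min}\le\gamma\le1/128$. Suppose a scheme has all $\pi_{v,i}\le1/128$ for every choice of $\rho$. Then, for some choice of $\rho$,*
$$\mathbb E(\hat N-N)^2\ge\frac1{512}\sum_e\frac{w_e}{\pi_e+\gamma}.$$

PROOF. Put $p=\pi+\gamma$. We choose $\rho$ from the leaves upward. On reaching a merge $v$, the rates of both children are already fixed, by Lemma 4(c). Skip $v$ if no edge has $v(e)=v$. Otherwise, all sums below run over those edges.

Select the child $u$ with the larger value of $S=\sum_ew_e/p_{u,i(e)}$. Since $1/\min\{x,y\}\le1/x+1/y$,
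$$S\ge\tfrac12\sum_ew_e/p_e. \tag{6}$$
Set
$$\rho_e=\frac1{p_{u,i(e)}\sqrt{8S}}.$$
This is at most 1, because $S\,p_{u,i(e)}^2\ge w_e\,p_{u,i(e)}\ge1$.

By Lemma 6, both divergences are at most $1/8$. Pinsker's inequality puts each of $P_\pm$ within total variation distance $1/4$ of $P_0$. Thus $\int\min\{dP_+,dP_-\}\ge1/2$.

The mean of $Z_v$ given $\sigma_v$ is $\sigma_v\mu$, where $\mu=\sum_ew_e\rho_e=\sqrt{S/8}$. Every real $g$ satisfies $(g-\mu)^2+(g+\mu)^2\ge2\mu^2$. So every function $g$ of $O_v$ has
$$\mathbb E(g-\sigma_v\mu)^2\ge\mu^2\int\min\{dP_+,dP_-\}\ge S/16.$$
On the other hand, $p\le1/64$ gives
$$\mathbb E(Z_v-\sigma_v\mu)^2\le\sum_ew_e\le S/64.$$
Take $g=\mathbb E(Z_v\mid O_v)$. The triangle inequality in $L^2$ yields $\|\xi_v\|_2\ge\sqrt S/4-\sqrt S/8$, so $\mathbb E\xi_v^2\ge S/64$. Combine this with (6) and Lemma 5. □

## 6. OPTIMALITY OF THE ESTIMATORS

**THEOREM 8.** *For every profile, every tree and $n/w_{\min}\le b\le n_{\min}/256$,*
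$$R(T,b)\ge\frac{V(T)}{1536\,b},\qquad R_0(b)\ge\frac{V_0}{1536\,b}.$$

PROOF. In both models, Lemma 4 gives $\pi_{v,i}\le\pi_{i,i}\le2b/n_i\le1/128$. Apply Theorem 7 with $\gamma=b/n$. The risk is at least the average error under the generative process.

If all summaries have $b$ bits, then $(\pi+\gamma)/(3b)$ is feasible in (2), which proves the first bound. If only the leaves are restricted, we still have $\pi_{ij}+\gamma\le3b/\max\{n_i,n_j\}$, which proves the second. □

**THEOREM 9.** *Let $n/w_{\min}\le k\le n_{\min}/512$ and $C\log n\le\beta\le k\,n_{\min}/n$. For every tree, the least risk of a truncated MinCount scheme lies between $D(T)/(5120k)$ and $5D(T)/k$.*

PROOF. By (1), $k\ge4$, so Theorem 3 gives the upper bound. For the lower bound, write
$$\pi_{v,i}=I(L_v;X_s\mid Q)+I(K_v;X_s\mid Q,L_v).$$

The first term can only increase if we also condition on the other private signs. After doing so, $L_v$ depends on $X_s$ only if one of the slot's two possible elements would rank among the $k$ smallest. At most $n_v/4$ pairs lie inside $v$, so $|A_v|\ge3n_v/4$. This event thus has probability at most $8k/(3n_v)$. A sign carries at most $\ln2$ nats, so the first term is at most $2k/n_v$.

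For the second term, fix $Q$. Specifying $L_v$ requires its elements to be present, and all other elements below its largest hash value to be absent. This constrains each private sign separately. The private signs therefore remain independent given $(Q,L_v)$, and their second terms sum to at most $\beta$. Their average over leaf $i$ is at most $2\beta/n_i\le2k/n_v$.

It follows that $\pi_{v,i}\le4k/n_v\le1/128$. Take $\gamma=k/n$. The larger child of $v(e)$ carries at least half of $n_{v(e)}$, so $\pi_e+\gamma\le10k/n_{v(e)}$. Theorem 7 completes the proof. □

## 7. THE BEST MERGE ORDER

Call a profile *uniform* if its overlap graph is connected, is triangle-free and has maximum degree at most a constant $\Delta$, with all $w_e=w$ and all $n_i=a=2\Delta w$. Constants for uniform profiles may depend on $\Delta$.

For such a profile $\lambda$ is constant and $V_0=\Theta(ma^2)$. Theorems 2 and 8 give
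$$\frac{R(T,b)}{R_0(b)}=\Theta\Big(\frac{V(T)}{V_0}\Big)\qquad\text{for }C_\Delta(m+\log n)\le b\le a/256.$$
So $V(T)/V_0$ is the unavoidable loss from pairwise merging. In the range of Theorem 9, $D(T)/V_0$ is the order of the best truncated MinCount risk in units of $V_0/k$.

Let $\partial v$ be the set of edges leaving $v$. Then $D(T)=\Theta(a^2\bar D(T))$ and $V(T)=\Theta(a^2\bar V(T))$, where
$$\bar D(T)=\sum_e|v(e)|,\qquad \bar V(T)=\min\Big\{\sum_e\frac1{q_e}:\ q>0,\ \sum_{e\in\partial v}q_e\le1\text{ for all }v\Big\}. \tag{7}$$
To check the second relation, take $p$ feasible in (2) and put $q_e=ap_e/\Delta$. An edge leaving $v$ at leaf $i$ has $p_e\le p_{v,i}$, so $q$ is feasible in (7). Conversely, given $q$, let $p_{v,i}$ be the largest $q_e/a$ over edges of $\partial v$ at $i$, or zero if there are none. This is feasible in (2) and has $p_e\ge q_e/a$.

The objective in (7) is known in bandwidth sharing as potential delay [13].

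### 7.1 Paths, grids and expanders

Consecutive time windows suggest a path as the overlap graph, and geographic cells suggest a grid. Our grids have fixed dimension $d$ and equal sides whose length is a power of two. A path is the case $d=1$. By expanders we mean a family of bounded-degree bipartite graphs in which every set of $t\le m/2$ vertices has $\Omega(t)$ boundary edges.

**THEOREM 10.** *For uniform profiles, the minima over trees and over chains have the following orders, up to constant factors.*

| Overlap graph | $V/V_0$, best tree | $V/V_0$, best chain | $D/V_0$, best tree | $D/V_0$, best chain |
|---|---|---|---|---|
| Path | $1$ | $1$ | $\log m$ | $m$ |
| Square grid | $\log m$ | $\log^2m$ | $\sqrt m$ | $m$ |
| Grid, $d\ge3$ | $m^{1-2/d}$ | $m^{1-2/d}$ | $m^{1-1/d}$ | $m$ |
| Expander | $m$ | $m$ | $m$ | $m$ |

PROOF. *Upper bounds.* Every tree has $\bar V=O(\bar D)=O(m^2)$.

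For a grid, build a tree by halving along the coordinates in rotation. A node with $t$ leaves has $O(t^{1-1/d})$ boundary edges and $O(t^{1-1/d})$ edges between its halves. Write $t(e)=|v(e)|$. For each power of two $t\le m$, there are $O(mt^{-1/d})$ edges with $t(e)=t$. With sums over these powers of two,
$$\bar D=O\Big(m\sum_tt^{1-1/d}\Big).$$
Edges leaving $v$ have $t(e)>|v|$, so $q_e=c\,t(e)^{1/d-1}$ is feasible for a small constant $c$. This gives
$$\bar V=O\Big(m\sum_tt^{1-2/d}\Big).$$

For a chain, list the leaves of this tree from left to right. A prefix splits at most one node of each size, and every edge leaving the prefix joins the halves of a node that it splits. Hence $q_e=c\,\alpha_{t(e)}t(e)^{1/d-1}$ is feasible whenever the $\alpha_t$ are positive and sum to 1. Choosing $\alpha_t\propto t^{1/2-1/d}$ gives
$$\bar V=O\Big(m\Big(\sum_tt^{1/2-1/d}\Big)^2\Big).$$
These estimates give all the upper bounds.

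*Lower bounds for $\bar D$.* In a chain, each merge is $v(e)$ for at most $\Delta$ edges, and there are at least $m-1$ edges. So $\bar D=\Omega(m^2)$.

The grid isoperimetric inequality [4] implies that a set of $t\le m/2$ vertices has at least $t^{1-1/d}$ boundary edges. Consequently,
$$\text{a partition into parts of size at most }t\le m/2\text{ cuts at least }\tfrac12mt^{-1/d}\text{ edges.} \tag{8}$$
Apply this to the maximal nodes of size at most $t$ in any tree. Every cut edge has $|v(e)|>t$. Summing over all integers $1\le t\le m/2$ gives $\bar D\ge\frac m2\sum_tt^{-1/d}$, as required.

*Lower bounds for $\bar V$ outside dimension two.* Since $q_e\le1$, we always have $\bar V\ge m-1$. Every tree also has a node $v$ with $m/4<|v|\le m/2$, and Cauchy–Schwarz gives $\bar V\ge|\partial v|^2$. This settles paths, grids with $d\ge3$, and expanders. The expander bound for $D$ follows from $D\ge V$.

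*Trees on the square grid.* Fix a feasible $q$ and an integer $t\ge1$ with $128t^2\le m$. Put $s=32t^2$. Repeatedly choose a lowest node with at least $s$ remaining leaves, and remove those leaves as one part. This produces at most $m/s$ parts of size less than $2s$, and a remainder of size less than $s$. By (8), the partition cuts at least $m/(16t)$ edges.

Each cut edge leaves the node chosen when the first of its ends was removed. At most $t$ edges with $q_e\ge1/t$ leave any node. So at most $tm/s=m/(32t)$ cut edges have $q_e\ge1/t$, and at least $m/(32t)$ edges have $1/q_e>t$. Summing over $t$ gives
$$\sum_e\frac1{q_e}\ge\sum_{t\le\sqrt{m/128}}\frac m{32t}=\Omega(m\log m).$$

*Chains on the square grid.* Let $\ell_e$ be the distance between the ends of $e$ in the order. Adding the constraints for all prefixes gives $\sum_e\ell_eq_e\le m$. By Cauchy–Schwarz,
$$\sum_e\frac1{q_e}\ge\frac1m\Big(\sum_e\sqrt{\ell_e}\Big)^2.$$
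Such power sums for grid numberings were studied by Mitchison and Durbin [14]. We derive the bound we need from (8). Cut the order into intervals of length $t\le m/2$ with a uniformly random offset. Taking expectations in (8) gives
$$\sum_e\min\{1,\ell_e/t\}\ge\frac m{2\sqrt t}.$$
Multiply by $\sqrt t$ and sum over powers of two $t\le m/2$. Edge $e$ contributes $O(\sqrt{\ell_e})$ to the left side. Thus $\sum_e\sqrt{\ell_e}=\Omega(m\log m)$, and $\bar V=\Omega(m\log^2m)$. □

### 7.2 Finding an order

**THEOREM 11.**

*(a) Consider profiles with equal $n_i$ and parameters in the range of Theorem 9. A tree whose least truncated MinCount risk is within $O(\sqrt{\log m})$ of the best can be found in randomized polynomial time. Under the Small Set Expansion Hypothesis, achieving any constant factor is NP-hard.*

*(b) For uniform profiles, a chain $T'$ with $V(T')=O(\log^3m)\min_TV(T)$ can be found in randomized polynomial time. The minimum is over all trees.*

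PROOF. (a) With equal $n_i$, the quantity $D(T)$ is proportional to Dasgupta's cost $\sum_ew_e|v(e)|$. Charikar and Chatziafratis [5] give an $O(\sqrt{\log m})$ approximation for this cost. They also show that, under the hypothesis, every constant factor is hard even for unweighted graphs. Theorem 9 transfers both results.

For the hardness reduction, discard isolated vertices and set $w_e=w$ and $n_i=2mw$. A value of $w$ polynomial in $m$ makes the parameter range nonempty.

(b) The algorithm of Arora, Rao and Vazirani [3] finds a cut with a constant fraction of the vertices on each side. Its size is $O(\sqrt{\log m})$ times that of the smallest cut with at least a third on each side. Apply it recursively. The recursion has depth $\delta=O(\log m)$. Let $c_z$ be the number of edges cut when vertex set $z$ is split.

Fix any tree $T$ and an optimal $q$ in (7). For each $z$ with $|z|\ge2$, some node of $T$ contains between a third and two thirds of $z$. Cauchy–Schwarz on the edges inside $z$ that leave this node gives
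$$c_z^2=O(\log m)\sum_{e\subseteq z}1/q_e.$$
The sets at one depth are disjoint, so $\sum_zc_z^2=O(\delta\log m)\bar V(T)$.

Let $T'$ list the leaves of the recursion from left to right. Give each edge cut at $z$ the rate $1/(\delta c_z)$. The edges leaving a prefix or a single leaf are cut at no more than one set per depth, so these rates are feasible. Their cost is $\delta\sum_zc_z^2=O(\log^3m)\bar V(T)$. □

## 8. DISCUSSION

The estimators start from the exact values $|A_i|$. If the sets arrive as streams with repeats, each leaf can instead use a streaming MinCount estimate with its own independent hash. This preserves unbiasedness and adds variance at most $\sum_in_i^2/(2(k-1))$ [7]. For uniform profiles, that is $O(V_0/k)$.

The rates in Theorem 2 use the profile, but the estimator of Section 4.1 tolerates a wrong one. It is unbiased on every input, and Lemma 1 bounds its variance in terms of the actual overlaps.

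Our characterization has three limits. The lower bounds need (1), so they do not describe profiles in which most of each set is shared. They also require sketches of size at least $n/w_{\min}$, which is of order $m$ for uniform profiles. For general profiles, a factor $\log U$ remains between Theorems 2 and 8, or a factor $\lambda$ in the triangle-free case.

## 9. CONCLUSION

For bounded overlaps and sketch sizes in the stated ranges, pairwise merging reduces to allocating sampling rates. Any summary induces such rates through the information it retains, and the errors of its merges add. MinCount truncation gives every source the same rate, which makes the choice of order a hierarchical clustering problem. With freely chosen rates, the gain from simultaneous merging survives up to a constant on paths and up to a logarithmic factor on square grids. On expanders, no summary and no order retain more than a constant factor of it.
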